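# The smoothness threshold for sup-$L_1$ consistency of dependent Dirichlet process mixtures with fixed weights and Matérn atoms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gaussian mixtures of fixed-$\pi$ dependent Dirichlet processes are a standard prior for conditional densities. Prediction at a chosen covariate value calls for consistency in the supremum, over covariates, of the $L_1$ distance. We study this property for a scalar response, covariates uniform on $[0,1]^p$, and atoms drawn from a fixed Matérn process of regularity $\nu$. The truth is a finite Gaussian mixture whose means and positive weights are $\beta$-Hölder and whose scales are interior to the prior's range. For every $\beta<\min(\nu,p/2)$ we construct such a truth, with constant and equal weights, at which the posterior probability of a sup-$L_1$ neighborhood tends to zero almost surely. If $\nu>p/2$ and the kernel scales are bounded away from zero, the posterior is consistent in integrated $L_1$ for every $\beta>0$, and in sup-$L_1$ for every $\beta>p/2$. For these priors the threshold is therefore $p/2$, with the boundary case left open. The failure has a topological cause: the posterior favors heavy atoms, and Brouwer's theorem forces them to collide.

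**AMS 2000 subject classifications:** Primary 62G07, 62G20; secondary 60G15.

**Keywords and phrases:** Bayesian nonparametrics, Density regression, Dependent Dirichlet process, Matérn process, Posterior inconsistency.

## 1. Introduction

A widely used Bayesian model for the density of a response $y$ given predictors $x$ is

$$f(y\mid x)=\sum_{h=1}^\infty \pi_h\,\phi_{\sigma_h}\{y-\mu_h(x)\},\tag{1.1}$$

where $\phi_\sigma$ is the $N(0,\sigma^2)$ density, the $\mu_h$ are independent Gaussian processes, and the weights do not depend on $x$. Dirichlet process weights give the fixed-$\pi$ dependent Dirichlet process of MacEachern (1999). De Iorio *et al.* (2004) and Gelfand, Kottas and MacEachern (2005) apply versions of it.

Existing theory for predictor-dependent mixtures is largely reassuring. Barrientos, Jara and Quintana (2012) and Iturriaga, Sing Long and Jara (2022) establish large support. Pati, Dunson and Tokdar (2013) and Norets and Pelenis (2014) prove consistency in the $L_1$ distance averaged over the predictors. Norets and Pati (2017) obtain adaptive rates in that distance for a model with varying weights. An average, however, gives no guarantee at a particular $x$, or when future predictors follow an arbitrary new distribution.

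For this reason the preprint version of Pati, Dunson and Tokdar (2013), cited below as PDT, aimed at consistency in the sup-$L_1$ distance of Tang and Ghosal (2007). Its Theorems 6.11 and 7.5 assert this property for two priors built on squared exponential processes. The tests in their proof use a set $C_k$ of predictors on which two conditional densities differ, and the lower bound for the separation omits the design probability of $C_k$. That probability can be arbitrarily small. The abstract of the journal version no longer makes the claim. De Blasi and Walker (2016) later obtained sup-$L_1$ convergence for partition priors that change with the sample size. To our knowledge the question has remained open for (1.1).

We answer it for Matérn atoms and a uniform design, over finite Gaussian mixtures with $\beta$-Hölder means and weights. Theorem 6.1 shows that the posterior can be inconsistent whenever $\beta<\min(\nu,p/2)$. The offending truth is itself of the form (1.1), with finitely many equal weights and a common variance. The failure holds almost surely along the whole sequence of sample sizes, for Dirichlet or Pitman–Yor weights and the usual inverse gamma variances. The truth need not be very rough: if $\nu>p/2$, its regression functions can be continuously differentiable with three predictors, and twice so with five. Theorem 7.1 proves consistency for $\beta>p/2$, provided $\nu>p/2$ and the scales are bounded away from zero. The exponent $p/2$ is thus sharp in every dimension.

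The mechanism is as follows. Put $s=\nu+p/2$. The conditional mean $\sum\pi_h\mu_h$ has prior variance proportional to $\sum\pi_h^2$, so heavy atoms make it cheaper to follow a $\beta$-Hölder trend. Splitting a heavy atom costs a multiple of $n^{1-\beta/s}$ in log marginal likelihood. Since the weights are fixed, atoms that are heavy in one region are heavy everywhere. In a second region we arrange the truth so that $p+1$ heavy atoms must meet at some point, where they produce a peak that the truth does not have. Confining this error to a small ball costs only about $n^{1-p/(2s)}$. When $\beta<p/2$, the posterior keeps the error.

This differs from the known inconsistency for the number of components (Miller and Harrison, 2013), since here the density itself is wrong. It also differs from the limitations of testing arguments in the supremum norm (Giné and Nickl, 2011; Hoffmann, Rousseau and Schmidt-Hieber, 2015), which concern rates. In spirit it is closer to Diaconis and Freedman (1986). Like Castillo (2008), we show that a set has small posterior probability by comparing it with another. Here the two sets have log marginal likelihoods of the same order, so the leading constants must be found.

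## 2. Notations

Let $\mathcal X=[0,1]^p$ and $\phi=\phi_1$, and let $\Phi$ be the standard normal distribution function. The Lebesgue measure of a set $A$ is $|A|$, convolution is $*$, and $\hat g(\omega)=\int e^{-i\omega\cdot x}g(x)\,dx$. The Hölder space of order $\gamma$ on $\mathcal X$ is $C^\gamma$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, and $C$ is such a constant, which may change between occurrences. "Eventually" means almost surely for all large $n$.

## 3. Gaussian process priors

The Matérn process $W$ of regularity $\nu>0$ is the centered stationary Gaussian process with covariance

$$(2\pi)^{-p}\int e^{i\omega\cdot(x-x')}\,\frac{d\omega}{\Lambda(\omega)},\qquad \Lambda(\omega)=A_1(A_2+|\omega|^2)^s,\quad s=\nu+p/2,$$

where $A_1,A_2>0$ are fixed. We use the following standard facts; see van der Vaart and van Zanten (2008, 2011).

- **G1.** The reproducing kernel Hilbert space $\mathbb H$ on $\mathcal X$ consists of restrictions of functions in the Sobolev space $H^s(\mathbb R^p)$. Every extension satisfies $\|g\|_{\mathbb H}^2\le(2\pi)^{-p}\int|\hat g|^2\Lambda$.
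- **G2.** For $g\in\mathbb H$ and $0<\epsilon<1$, $\;-\log P(\|W-g\|_\infty\le\epsilon)\le\frac12\|g\|_{\mathbb H}^2+C\epsilon^{-p/\nu}$.
- **G3.** For $\gamma<\nu$ the paths lie in $C^\gamma$. By Fernique's theorem, $P(\|W\|_{C^\gamma}>L)\le Ce^{-L^2/C}$.
- **G4.** Let $g\in C^\gamma$, with $0<\gamma<s$ not an integer. For $R\ge1$ there is $g_R\in\mathbb H$ with $\|g-g_R\|_\infty\lesssim R^{-\gamma}\|g\|_{C^\gamma}$ and $\|g_R\|_{\mathbb H}\lesssim R^{s-\gamma}\|g\|_{C^\gamma}$.

For G4, extend $g$ with compact support and keep its Littlewood–Paley pieces of frequency $2^j\le R$. The $j$th piece is $O(2^{-j\gamma}\|g\|_{C^\gamma})$ in both $L_2$ and $L_\infty$.

## 4. Conditional density estimation

The observations $(x_i,y_i)$ are i.i.d., with $x_i$ uniform on $\mathcal X$ and $y_i\mid x_i\sim f_0(\cdot\mid x_i)$.

### 4.1. Gaussian mixtures of fixed-$\pi$ dependent processes

The prior $\Pi$ is given by (1.1). The sequences $(\mu_h)$, $(\sigma_h)$ and $(\pi_h)$ are independent and satisfy the following conditions.

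- **P1.** The $\mu_h$ are independent copies of $W$.
- **P2.** The $\sigma_h$ are i.i.d. For some $\underline\sigma\ge0$, their density is positive and continuous on $(\underline\sigma,\infty)$ and zero elsewhere.
- **P3.** The $\pi_h$ are nonnegative and sum to one. There is $b\ge1$ such that, for every probability vector $(\pi_1^*,\dots,\pi_K^*)$ and every $\eta\in(0,1/2]$,
$$P\{\pi_h\ge(1-\eta)\pi_h^*\text{ for all }h\le K\}\ge\eta^{bK^b}.$$

**Remark 4.1.** *P3 holds for Dirichlet and Pitman–Yor weights $\pi_h=V_h\prod_{l<h}(1-V_l)$. Let $V_h^*$ be the stick-breaking fractions of $\pi^*$. If $V_h-(1-\eta/K)V_h^*\in[0,\eta/K]$ for all $h\le K$, then $\pi_h\ge(1-\eta/K)^K\pi_h^*\ge(1-\eta)\pi_h^*$. Under the relevant beta laws, these independent events have probabilities at least $\{\eta/(4K)\}^{Ch}$.*

### 4.2. True densities and neighborhoods

Let $\mathcal M_\beta$ be the class of finite mixtures

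$$f_0(y\mid x)=\sum_{j=1}^M\pi_{0j}(x)\,\phi_{\sigma_{0j}}\{y-\mu_{0j}(x)\},$$

where $M$ is arbitrary, $\sigma_{0j}>\underline\sigma$, the functions $\mu_{0j}$ and $\pi_{0j}$ lie in $C^\beta$, and the $\pi_{0j}$ are strictly positive and sum to one. Define

$$d_1(f,f_0)=\int_{\mathcal X}\|f(\cdot\mid x)-f_0(\cdot\mid x)\|_1\,dx,\qquad d_{SS}(f,f_0)=\sup_{x\in\mathcal X}\|f(\cdot\mid x)-f_0(\cdot\mid x)\|_1 .$$

The posterior is $\Pi_n(A)=Z_n(A)/Z_n$, where

$$Z_n(A)=\int_A\prod_{i=1}^n\frac{f(y_i\mid x_i)}{f_0(y_i\mid x_i)}\,d\Pi$$

and $Z_n$ is the integral over the whole space.

**Definition 4.2.** *The posterior is consistent at $f_0$ in a distance $d$ if $\Pi_n\{d(f,f_0)>\epsilon\}\to0$ almost surely for every $\epsilon>0$.*

We often use the fact that nonnegative random variables $U_n$ satisfy $U_n\le n^2E_0U_n$ eventually, by Markov's inequality and the Borel–Cantelli lemma. In particular, $Z_n(A_n)\le n^2\Pi(A_n)$ eventually.

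## 5. Lower bounds for the marginal likelihood

Fix $f_0\in\mathcal M_\beta$. Let $Y_n=C_0\sqrt{\log n}$, with $C_0$ so large that $P_0(|y|>Y_n-2\mid x)\le n^{-3}$ for all $x$ and all large $n$. Then $f_0\ge n^{-C}$ for $|y|\le Y_n$. The first lemma is a quantitative Kullback–Leibler property which keeps the leading constants. It is proved in Appendix A.

**Lemma 5.1.** *Assume P1–P3. For each $n$ let $f_n(y\mid x)=\sum_{h\le K}\pi_h^*\phi_{\sigma_h^*}\{y-g_h(x)\}$ be a mixture with $g_h\in\mathbb H$, $\|g_h\|_\infty\lesssim\log n$, and scales in a fixed finite subset of $(\underline\sigma,\infty)$. Let $B_n\subset\mathcal X$ be measurable. Suppose that*

1. *$f_n\ge n^{-C}$ on $\mathcal X\times[-Y_n,Y_n]$;*
2. *$f_n/f_0\to1$ uniformly on $(\mathcal X\setminus B_n)\times[-Y_n,Y_n]$;*
3. *$\int_{|y|>Y_n-1}f_n(y\mid x)\,dy\le1/n$ for $x\notin B_n$.*

*Let $\rho_n^2$ be the integral of $(f_n-f_0)^2/f_0$ over the set in 2. Then eventually*

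$$-\log Z_n\le\frac12\sum_{h\le K}\|g_h\|_{\mathbb H}^2+\{1+o(1)\}\frac{n\rho_n^2}{2}+\big(K^bn^{p/(2s)}+n|B_n|\big)\log^4n .$$

The second lemma represents a family of densities by a small number of atoms with common weights. It combines a quantile representation, as in Norets (2010), with moment matching, as in Ghosal and van der Vaart (2007). It is proved in Appendix B.

**Lemma 5.2.** *Fix $\sigma_*,\tau_1,\dots,\tau_J>0$. Let $\mathcal L$ be a bounded set of vectors $\lambda=(\alpha_j,z_j)_{j\le J}$ with $\sum\alpha_j=1$, where negative $\alpha_j$ are allowed. Suppose that for some $\kappa>0$ and all $\lambda\in\mathcal L$,*

$$r_\lambda:=\sum_j\alpha_j\phi_{\tau_j}(\cdot-z_j)\ge\kappa\sum_j\phi_{\tau_j}(\cdot-z_j).\tag{5.1}$$

*Let $T_\lambda(v)$ be the quantile of $r_\lambda$ at level $\Phi(v)$. Then $T$ is smooth in $(\lambda,v)$, $|T_\lambda(v)|\lesssim1+|v|$, and each derivative of $T$ is bounded on $\mathcal L\times\mathbb R$ by a polynomial in $|v|$.*

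*Moreover, let $\eta,A>0$. For large $n$ there are at most $n^\eta$ points $v_h\in[-\log n,\log n]$, with probabilities $\varpi_h$, such that*

$$\sup_{\lambda\in\mathcal L}\Big\|\sum_h\varpi_h\phi_{\sigma_*}\{\cdot-T_\lambda(v_h)\}-r_\lambda*\phi_{\sigma_*}\Big\|_\infty\le n^{-A}.$$

## 6. Posterior inconsistency below the threshold

**Theorem 6.1.** *Assume P1–P3 and a uniform design, and let $0<\beta<\min(\nu,p/2)$. There are $M\in\mathbb N$, $\sigma_0>\underline\sigma$, functions $\mu_{01},\dots,\mu_{0M}\in C^\beta$ and constants $\epsilon,\kappa>0$ such that, under*

$$f_0(y\mid x)=\frac1M\sum_{i=1}^M\phi_{\sigma_0}\{y-\mu_{0i}(x)\},$$

*we have $\Pi_n\{d_{SS}(f,f_0)\le\epsilon\}\le\exp(-n^\kappa)$ almost surely for all large $n$.*

By increasing $\beta$ slightly, we may assume it is not an integer. Put

$$N=p+1,\qquad\tau=\{1+1/(100N)\}^{-1},\qquad\sigma_*=(1-\tau^2)^{1/2}.$$

Rescaling the response preserves P1–P3 and $d_{SS}$. We may therefore assume $\underline\sigma<\sigma_*$, and we take $\sigma_0=1$.

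### 6.1. A conditional density that forces heavy atoms to collide

Write $\xi=4\{x-(\frac12,\dots,\frac12)\}$, so that the ball $|\xi|\le1$ lies inside $\mathcal X$. Let $\iota$ be a linear isometry of $\mathbb R^p$ onto $\{z\in\mathbb R^N:\sum z_l=0\}$. Fix $\gamma_1,\dots,\gamma_N\in[1,1+1/(100N)]$ such that distinct subsets of the indices have distinct sums. For a large integer $D$ set

$$c=\frac1{4D(N-\frac12)\phi(0)},\qquad c_l=c\gamma_l,\qquad c_+=\sum_lc_l,\qquad S_0=\sum_lc_l^2,\qquad\delta=D^{-3}.$$

The $c_l$ will be the weights of the heavy atoms. For $\xi\ne0$ their locations and mixing measure are

$$z(\xi)=D\,\iota(\xi)/|\xi|,\qquad H_\xi=\sum_{l=1}^Nc_l\,\delta_{z_l(\xi)} .$$

Let $U$ be uniform on $[-2D,2D]$, and let $U'$ be uniform on the finite set $\{\pm jD:3\le j\le D^3\}$. With $\chi=\min(|\xi|,1)$, define

$$G_\xi=(1-\chi)U+\chi\{H_\xi+(1-c_+)U'\}.$$

The map $\xi\mapsto G_\xi$ is weakly continuous, although $z$ is discontinuous at the origin.

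The coordinates of $z(\xi)$ have range at least $D/\sqrt N$. Every real number is therefore at distance at least $D/(2\sqrt N)$ from one of them. Also, $U$ has density $c\phi(0)(N-\frac12)$, and $\|U'*\phi\|_\infty=O(\delta)=o(c)$. Hence for large $D$,

$$\max(H_\xi*\phi,\;H_\xi*\phi_\tau)\le c\phi(0)(N-0.9),\qquad G_\xi*\phi\le c\phi(0)(N-\tfrac14).\tag{6.1}$$

So $G_\xi*\phi$ never has room for all $N$ heavy atoms at one location.

**Lemma 6.2.** *For all large $D$ the following holds. If $f$ is any mixture (1.1) with continuous $\mu_h$, and $\|f(\cdot\mid x)-G_\xi*\phi\|_1\le\delta$ whenever $|\xi|\le1$, then $\sum_h\pi_h^2<S_0-\delta$.*

*Proof.* Suppose there are counterexamples along a sequence $D\to\infty$. All limits below refer to this sequence. Note that $\delta=o(c^2)$.

*Step 1: there are $N$ heavy atoms.* Fix a unit vector $\xi^\circ$ such that $\iota(\xi^\circ)$ has distinct coordinates, and work at this predictor value. The support points of $G_{\xi^\circ}$ are separated by a fixed multiple of $D$. Surround each by an interval of radius $\sqrt D$, and let $O$ be the union of these intervals. Let $P_h$ be the $h$th normal component of $f$. Then $\sum_h\pi_hP_h(O^c)\le2\delta$.

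Assign $h$ to a support point nearest to $\mu_h$. Take the interval around any other support point and translate it by $2\sqrt D$ towards $\mu_h$. This increases its $P_h$-probability, and up to endpoints the translates are disjoint subsets of $O^c$. So $P_h$ gives probability at least $1-2P_h(O^c)$ to its own interval. It follows that the total weight assigned to a support point $a$ is at most $G_{\xi^\circ}\{a\}+6\delta$.

Atoms assigned to points of $U'$ therefore have weight at most $7\delta$ each, and contribute at most $7\delta$ to $\sum\pi_h^2$. If $\pi^{(l)}$ is the largest weight assigned to $z_l(\xi^\circ)$, then

$$S_0-8\delta\le\sum_l\pi^{(l)}(c_l+6\delta),\qquad\pi^{(l)}\le c_l+6\delta .$$

Thus $\pi^{(l)}/c_l\to1$. Relabel these atoms $1,\dots,N$.

The law $P_l$ gives probability tending to one to its own interval. On that interval, the positive part of $\pi_l\phi_{\sigma_l}(\cdot-\mu_l)-c_l\phi(\cdot-z_l)$ has integral at most $2\delta$. Hence $\|\phi_{\sigma_l}(\cdot-\mu_l)-\phi(\cdot-z_l)\|_1\to0$, and so $\sigma_l\to1$. Weights and scales do not depend on the predictor. Therefore, uniformly over $|\xi|\le1$,

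$$\int\Big[\sum_l\gamma_l\phi\{y-\mu_l(\xi)\}-c^{-1}G_\xi*\phi(y)\Big]_+dy\to0 .\tag{6.2}$$

*Step 2: their locations on the sphere are determined.* For $|\xi|=1$, the function $c^{-1}G_\xi*\phi$ differs from $\sum\gamma_l\phi(\cdot-z_l)$ by $o(1)$ in supremum norm. Each of the two sums below consists of $N$ unit-variance Gaussians, and they have the same integral. So (6.2) gives

$$\sup_{|\xi|=1}\Big\|\sum_l\gamma_l\phi\{\cdot-\mu_l(\xi)\}-\sum_l\gamma_l\phi\{\cdot-z_l(\xi)\}\Big\|_1\to0 .$$

Fix $k$ and any sequence of unit vectors $\xi$. Translate both sums by $-z_k(\xi)$, and pass to a subsequence along which all $2N$ centers converge in $[-\infty,\infty]$. The two limiting finite mixtures coincide, so their mixing measures have the same mass at zero. Since subset sums of the $\gamma_l$ are distinct, the same indices contribute to both masses. In particular $\mu_k(\xi)-z_k(\xi)\to0$. This proves that $\mu=(\mu_1,\dots,\mu_N)$ satisfies $\sup_{|\xi|=1}|\mu(\xi)-D\iota(\xi)|\to0$.

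*Step 3: they collide.* The continuous map $\xi\mapsto\iota^{\top}\mu(\xi)$ has positive inner product with $\xi$ on the unit sphere. By Brouwer's theorem it vanishes somewhere in the ball. At that point $\mu_1=\dots=\mu_N$. By (6.1), the integral in (6.2) is there at least $\int\{N\phi-(N-\frac14)\phi(0)\}_+>0$, a contradiction. $\square$

Let $\mathcal X_0=[0,1/8]^p$. Choose a smooth $u:\mathbb R^p\to[0,1]$ that equals one where $|\xi|\le1$ and zero on $\mathcal X_0$. The next lemma replaces $G_\xi$ by finitely many smooth curves, and shows that the heavy atoms do fit under the resulting density at every $\xi\neq0$. It is proved in Appendix C.

**Lemma 6.3.** *For all large $D$ there are $\kappa_0>0$ and polynomials $q_1,\dots,q_M$ such that $G^M_\xi=M^{-1}\sum_i\delta_{q_i(\xi)}$ has the following properties for all $x\in[-1,2]^p$. First, $\|(G^M_\xi-G_\xi)*\phi\|_1\le\delta/2$. Second, if $\xi\ne0$, then for all $y$,*

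$$\int\phi_\tau\{y-u(x)\mu\}\,dG^M_\xi(\mu)\ge(1+\kappa_0)\int\phi_\tau\{y-u(x)\mu\}\,dH_\xi(\mu).\tag{6.3}$$

Fix $D$ so that both lemmas apply. Let $\zeta$ be smooth, supported in the interior of $\mathcal X_0$, and such that $\int\zeta^2=2$. With $x^{(1)}$ denoting the first coordinate, put

$$e_j(x)=\zeta(x)\cos(2^jx^{(1)}),\qquad a_j=2^{-j\beta},\qquad m=\sum_{j\ge1}a_je_j .$$

This lacunary series lies in $C^\beta$. The true density is

$$f_0(y\mid x)=\frac1M\sum_{i=1}^M\phi\{y-m(x)-u(x)q_i(\xi)\}.\tag{6.4}$$

It equals $\phi\{y-m(x)\}$ on $\mathcal X_0$, and $G^M_\xi*\phi$ on the ball $|\xi|\le1$. With $S_1=S_0-\delta>0$, Lemmas 6.2 and 6.3 give

$$\{d_{SS}(f,f_0)\le\delta/2\}\subset\Big\{\sum_h\pi_h^2\le S_1\Big\}.\tag{6.5}$$

### 6.2. The posterior favors heavy atoms

Let $\Lambda_j=A_1(A_2+4^j)^s$, $\epsilon_n=n^{-\beta/(2s)}$ and $E_n=n\epsilon_n^2=n^{1-\beta/s}$. For $S>0$ define

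$$J_n(S)=\frac n2\sum_{j\ge1}\frac{a_j^2\Lambda_j}{\Lambda_j+nS}.$$

Choose $j_n$ with $2^{j_n}\asymp n^{1/(2s)}$. The $j$th term of $J_n(S)$ is of order $a_j^2\min(n,\Lambda_j)$. This is of order $E_n$ at $j_n$ and decays geometrically on both sides. Every term decreases in $S$. So $J_n(S)\asymp E_n$, and the term $j_n$ shows that for some $\kappa_1>0$,

$$J_n(S_1)-J_n(S_0)\ge\kappa_1E_n.\tag{6.6}$$

We also need the near orthogonality of the $e_j$. Let $\Omega$ be $1$, $\Lambda$ or $1/\Lambda$, with $\Omega_j$ equal to $1$, $\Lambda_j$ or $1/\Lambda_j$ accordingly. The transform $\hat e_j$ is the average of two translates of the rapidly decreasing function $\hat\zeta$. Hence, for every $A>0$,

$$(2\pi)^{-p}\int\hat e_j\overline{\hat e_k}\,\Omega=\begin{cases}\Omega_j\{1+o(1)\},&j=k\to\infty,\\ O(2^{-A\max(j,k)}),&j\ne k.\end{cases}\tag{6.7}$$

**Lemma 6.4.** *Under (6.4), $\log Z_n\ge-J_n(S_0)-o(E_n)$ eventually.*

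*Proof.* We construct a mixture for Lemma 5.1, with $N$ heavy atoms and a remainder. For $\xi\ne0$ let

$$r_x=\frac1{1-c_+}\int\phi_\tau\{\cdot-u(x)\mu\}\,d(G_\xi^M-H_\xi)(\mu).$$

By (6.3), this family satisfies (5.1). Write $T(x,v)$ for its quantile map. Take $(v_h,\varpi_h)$ from Lemma 5.2, indexed by $N<h\le K$, with $A$ large and $\eta$ small.

Let $t=n^{-1/(2s)}$ and $B_n=\{|\xi|<t\}$. Let $\vartheta$ be a smooth function that vanishes on the ball of radius $1/2$ and equals one outside the unit ball. Put

$$\bar m=\sum_{2^j\le t^{-3/4}}a_je_j,\qquad g=\sum_{2^j>t^{-3/4}}a_j\theta_je_j,\qquad\theta_j=\frac{nS_0}{\Lambda_j+nS_0}.$$

The mixture $f_n$ has the following components.

- For $l\le N$: weight $c_l$, scale $1$, and curve $g_l=\bar m+(c_l/S_0)g+\vartheta(\xi/t)\,u(x)z_l(\xi)$.
- For $h>N$: weight $(1-c_+)\varpi_h$, scale $\sigma_*$, and curve $g_h=\bar m+\vartheta(\xi/t)\,T(x,v_h)$.

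*Fit.* Outside $\mathcal X_0\cup B_n$ we have $f_n=f_0+O(n^{-A})$, because $\tau^2+\sigma_*^2=1$. On $\mathcal X_0$,

$$f_n(y\mid x)=(1-c_+)\phi(y-\bar m)+\sum_lc_l\,\phi(y-\bar m-c_lg/S_0)+O(n^{-A}).$$

Both $m-\bar m$ and $g$ are $O(\epsilon_n^{3/4})$ uniformly, and $\sum c_l^2/S_0=1$. A Taylor expansion gives, for $x\in\mathcal X_0$ and $|y|\le Y_n$,

$$f_n/f_0-1=-(m-\bar m-g)(y-m)+O(\epsilon_n^{3/2}\log n).$$

Conditions 2 and 3 of Lemma 5.1 follow from these expressions. Condition 1 holds because $g_1$ is bounded. By (6.7),

$$n\rho_n^2\le n\sum_ja_j^2(1-\theta_j)^2+o(E_n).\tag{6.8}$$

*Norms.* The last summand of each curve vanishes for $|\xi|\le t/2$. By Lemma 5.2 and the chain rule, its derivatives of order $k$ are $O(|\xi|^{-k}\log^Cn)$. Multiply it by a fixed cutoff that equals one on $\mathcal X$ and is supported in $(-1,2)^p$, and decompose it smoothly over dyadic annuli $|\xi|\asymp\varrho$, with $t\lesssim\varrho\lesssim1$. By scaling, each piece has $H^s$ norm $O(\varrho^{p/2-s}\log^Cn)$. Summing, the squared $\mathbb H$ norm of the summand is at most

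$$Ct^{p-2s}\log^Cn=Cn^{1-p/(2s)}\log^Cn .$$

Also $\|\bar m\|_{\mathbb H}^2\lesssim E_n^{3/4}$ and $n|B_n|\lesssim n^{1-p/(2s)}$. Since $\beta<p/2$ and $\beta<\nu$, we may choose $\eta$ so small that

$$K^b\big\{E_n^{3/4}+n^{1-p/(2s)}+n^{p/(2s)}\big\}\log^Cn=o(E_n).$$

Only the terms $(c_l/S_0)g$ then contribute at leading order, and (6.7) gives

$$\sum_{h\le K}\|g_h\|_{\mathbb H}^2\le S_0^{-1}\sum_ja_j^2\theta_j^2\Lambda_j+o(E_n).\tag{6.9}$$

Finally, $n(1-\theta_j)^2+\theta_j^2\Lambda_j/S_0=n\Lambda_j/(\Lambda_j+nS_0)$. Insert (6.8) and (6.9) in Lemma 5.1. $\square$

The matching upper bound must hold over infinite mixtures, with no control on the number of atoms, their scales or the size of their curves. We obtain it by multiplying the likelihood by a factor whose expectation is nearly linear in the curves.

**Lemma 6.5.** *Under (6.4), $\log Z_n\{\sum_h\pi_h^2\le S_1\}\le-J_n(S_1)+\kappa_1E_n/2$ eventually.*

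*Proof.* Let $I_n=\{j:|j-j_n|\le L\}$, with $L$ fixed so large that the terms of $J_n(S_1)$ outside $I_n$ sum to at most $\kappa_1E_n/4$. Fix an integer $r>s$. Let $\Delta_j$ be the forward difference in the first coordinate with step $\pi2^{-j}$, and let $\Delta_j^*$ be its adjoint. Define

$$\tilde e_j=(-2)^{-r}(\Delta_j^*)^re_j,\qquad w=\sum_{j\in I_n}\alpha_j\tilde e_j,\qquad\alpha_j=\frac{a_j\Lambda_j}{\Lambda_j+nS_1}.$$

Each step changes the sign of $\cos(2^jx^{(1)})$. So $\tilde e_j=\zeta_j\cos(2^jx^{(1)})$, where $\zeta_j$ is an average of translates of $\zeta$ by $O(2^{-j})$. Consequently (6.7) remains true when either factor is replaced by the corresponding $\tilde e$. For large $n$, $w$ is supported in $\mathcal X_0$ and $\|w\|_\infty\lesssim\epsilon_n$. Put $\psi(y)=y\,1\{|y|\le\log n\}$ and

$$\Gamma(x,y)=w(x)\{\psi(y)-m(x)\}-\tfrac12\,1\{x\in\mathcal X_0,\ |y|>\log n\}.$$

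For large $n$, $1+\Gamma>0$.

*Step 1: the mean of $\Gamma$ under $f$.* Let $\mu$ be continuous, let $Y=\mu+a$ for a constant $a$, and let $O=\{x\in\mathcal X_0:|Y(x)|>\log n\}$. On the support of $\zeta$ we have $\Delta_j^r\psi(Y)=\Delta_j^r\mu$, except on a set of measure at most $(r+1)|O|$. On that set the difference is at most $2^r\log n+1+|\Delta_j^r\mu|^2$. Write $R(\mu)=\sum_{j\in I_n}\int_{\operatorname{supp}\zeta}|\Delta_j^r\mu|^2$. Moving the differences from $\tilde e_j$ to the other factor gives

$$\int w\{\psi(Y)-\mu\}\le C\epsilon_n|O|\log n+C\epsilon_nR(\mu)\le\tfrac12|O|+C\epsilon_nR(\mu)$$

for large $n$. Apply this with $\mu=\mu_h$ and $a\sim N(0,\sigma_h^2)$, and average with weights $\pi_h$. The terms in $|O|$ cancel against the indicator in $\Gamma$, leaving

$$E_f\Gamma\le\sum_h\pi_h\int w\mu_h-\int wm+C\epsilon_n\sum_h\pi_hR(\mu_h).\tag{6.10}$$

*Step 2: a sieve.* The variable $R(W)$ is the squared norm of a centered Gaussian element of a Hilbert space. Put $k_j(\omega)=|e^{i\pi2^{-j}\omega_1}-1|^{2r}/\Lambda(\omega)$. The covariance operator of this element has norm at most $\sum_{j\in I_n}\|k_j\|_\infty\lesssim1/n$. Its trace is at most $C\sum_{j\in I_n}\int k_j\lesssim n^{-\nu/s}\le\epsilon_n^2$. Hence $Ee^{\kappa_2nR(W)}\le e^{CE_n}$ for a small $\kappa_2>0$. By Jensen's inequality, the same bound holds with $\sum\pi_hR(\mu_h)$ in place of $R(W)$. So $\mathcal F_n=\{\sum\pi_hR(\mu_h)\le\epsilon_n^{3/2}\}$ satisfies, eventually,

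$$Z_n(\mathcal F_n^c)\le n^2\exp(CE_n-\kappa_2E_n\epsilon_n^{-1/2}).$$

This is negligible compared with $e^{-J_n(S_1)}$.

*Step 3: integration over the prior.* Let $\mathcal A_n=\mathcal F_n\cap\{\sum\pi_h^2\le S_1\}$ and $\Gamma_i=\Gamma(x_i,y_i)$. Given the weights, $\sum\pi_h\int w\mu_h$ is centered normal with variance $\sum\pi_h^2\operatorname{Var}(\int wW)$. On $\mathcal F_n$ the last term of (6.10) is $o(\epsilon_n^2)$. By Fubini's theorem,

$$E_0\Big[Z_n(\mathcal A_n)\prod_i(1+\Gamma_i)\Big]=\int_{\mathcal A_n}(1+E_f\Gamma)^n\,d\Pi\le\exp\Big\{\frac{n^2S_1}2\operatorname{Var}\Big(\int wW\Big)-n\int wm+o(E_n)\Big\}.$$

Eventually $\max_{i\le n}|y_i|\le\log n$. Then $\Gamma_i=w(x_i)\{y_i-m(x_i)\}$, and the residuals are standard normal on the support of $w$. Bernstein's inequality gives $\sum\Gamma_i=o(E_n)$ and $\sum\Gamma_i^2=n\int w^2+o(E_n)$ almost surely, while $\max_i|\Gamma_i|\to0$. So $\sum\log(1+\Gamma_i)=-\frac n2\int w^2+o(E_n)$.

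Since $\operatorname{Var}(\int wW)=(2\pi)^{-p}\int|\hat w|^2/\Lambda$, we conclude from (6.7) that eventually

$$\log Z_n(\mathcal A_n)\le n\sum_{j\in I_n}\Big\{\frac{\alpha_j^2}2\Big(1+\frac{nS_1}{\Lambda_j}\Big)-\alpha_ja_j\Big\}+o(E_n)=-\frac n2\sum_{j\in I_n}\frac{a_j^2\Lambda_j}{\Lambda_j+nS_1}+o(E_n).$$

The choice of $L$ completes the proof. $\square$

*Proof of Theorem 6.1.* By Lemmas 6.4 and 6.5 and (6.6), eventually

$$\Pi_n\Big\{\sum_h\pi_h^2\le S_1\Big\}\le\exp(-\kappa_1n^{1-\beta/s}/4).$$

Now use (6.5), with $\epsilon=\delta/2$ and any positive $\kappa<1-\beta/s$. $\square$

**Remark 6.6.** *The density (6.4) is in the Kullback–Leibler support of $\Pi$. Indeed, the first $M$ weights, scales and curves are uniformly close to the true ones with positive prior probability, and the log-sum inequality then bounds the divergence. The failure is also not located where the truth is rough. The proof uses closeness to $f_0$ only on the ball $|\xi|\le1$, where all the true regression functions are polynomials.*

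## 7. Posterior consistency above the threshold

**Theorem 7.1.** *Assume P1–P3 with $\nu>p/2$ and $\underline\sigma>0$, and a uniform design. Let $f_0\in\mathcal M_\beta$.*

1. *For every $\beta>0$, the posterior is consistent at $f_0$ in $d_1$.*
2. *If $\beta>p/2$, the posterior is consistent at $f_0$ in $d_{SS}$.*

The next lemma supplies what the testing argument of PDT lacks: a lower bound on the volume over which a pointwise error can be detected. It is proved in Appendix D.

**Lemma 7.2.** *Let $\underline\sigma>0$, $f_0\in\mathcal M_\beta$ and $0<\epsilon<1$, and let $\gamma>0$ not be an integer. There are $\eta>0$ and a finite set $\mathcal G$ of functions $[0,1]^p\times\mathbb R\to[-1,1]$ with the following property. Let $L\ge1$, and let $B=x_B+t[0,1]^p\subset\mathcal X$ with $t\le\eta L^{-1/\gamma}$. Suppose that $f$ has the form (1.1), with all $\sigma_h\ge\underline\sigma$ and*

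$$\sum_h\pi_h1\{\|\mu_h\|_{C^\gamma}>L\}\le\eta .\tag{7.1}$$

*If $\|f(\cdot\mid x)-f_0(\cdot\mid x)\|_1>\epsilon$ for some $x\in B$, then some $G\in\mathcal G$ satisfies*

$$\int_B\int G\Big(\frac{x-x_B}t,y\Big)(f-f_0)(y\mid x)\,dy\,dx\ge\eta t^p.\tag{7.2}$$

*Proof of Theorem 7.1.* We first bound $Z_n$. Choose $\sigma_*\in(\underline\sigma,\min_j\sigma_{0j})$. Apply Lemma 5.2 with $\tau_j^2=\sigma_{0j}^2-\sigma_*^2$ and $\lambda(x)=\{\pi_{0j}(x),\mu_{0j}(x)\}_j$, on a convex set $\mathcal L$ where the weights are bounded below. For non-integer $\gamma_0<\min(\beta,\nu)$, the curves $x\mapsto T_{\lambda(x)}(v_h)$ have $C^{\gamma_0}$ norms $O(\log^Cn)$. Approximate them by G4 with $R=n^{1/(2s)}$. The resulting mixture satisfies the conditions of Lemma 5.1 with $B_n$ empty. Both $n\rho_n^2$ and each $\|g_h\|_{\mathbb H}^2$ are $O(n^{1-\gamma_0/s}\log^Cn)$, and $K$ is an arbitrarily small power of $n$. Hence

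$$Z_n\ge\exp(-n^a)\quad\text{eventually, for every }a>1-\min(\beta,\nu)/s.\tag{7.3}$$

Fix such an $a<1$, a non-integer $\gamma\in(p/2,\nu)$, and $\epsilon\in(0,1)$. Take $\eta$ and $\mathcal G$ from Lemma 7.2. Let $L^2=n^a\log n$, and let $\mathcal F_n$ be the set (7.1). By Markov's inequality and G3, $\Pi(\mathcal F_n^c)\le C\eta^{-1}e^{-L^2/C}$. With (7.3), this gives $\Pi_n(\mathcal F_n^c)\to0$ almost surely. Partition $\mathcal X$ into cubes of side $t\asymp L^{-1/\gamma}$, small enough for Lemma 7.2.

We use the predictive density argument of Walker (2004). Let $\mathcal H$ be a set of conditional densities defined by a linear inequality such as (7.2). Suppose that $\iint(\sqrt f-\sqrt{f_0})^2\ge d^2$ on $\mathcal H$. Each ratio $Z_{i+1}(\mathcal H)/Z_i(\mathcal H)$ equals $(\bar f_i/f_0)(y_{i+1}\mid x_{i+1})$, where $\bar f_i\in\mathcal H$ depends only on the first $i$ observations. Therefore

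$$E_0Z_n(\mathcal H)^{1/2}\le e^{-nd^2/2}.\tag{7.4}$$

For part 1, suppose that $f\in\mathcal F_n$ and $d_1(f,f_0)>3\epsilon$. At least a fraction $\epsilon$ of the cubes contain a point where the $L_1$ error exceeds $\epsilon$. Adding (7.2) over these cubes places $f$ in one of at most $(1+\#\mathcal G)^{t^{-p}}$ sets $\mathcal H$, each with $d\ge\epsilon\eta/2$. Since $\gamma>p/2$, we have $t^{-p}=o(n)$. By (7.4) and subadditivity of the square root, the union of these sets has $Z_n$-measure at most $e^{-n/C}$ eventually. Now use (7.3).

For part 2, $\min(\beta,\nu)>p/2$ allows us to take $a<\nu/s$. Then $a\{1+p/(2\gamma)\}<1$ for $\gamma$ close to $\nu$, so $nt^p/n^a\to\infty$. The set $\mathcal F_n\cap\{d_{SS}>\epsilon\}$ is covered by $O(t^{-p})$ sets of the form (7.2). By the Cauchy–Schwarz inequality on the cube, each has $d^2\ge\eta^2t^p/4$. Their union therefore has $Z_n$-measure at most $\exp(-nt^p/C)$ eventually, and (7.3) completes the proof. $\square$

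**Corollary 7.3.** *Assume P1–P3 with $\nu>p/2$ and $\underline\sigma>0$, and a uniform design. The posterior is sup-$L_1$ consistent throughout $\mathcal M_\beta$ if $\beta>p/2$. If $\beta<p/2$, then $\mathcal M_\beta$ contains a density at which the posterior is consistent in integrated $L_1$ but inconsistent in sup-$L_1$.*

## 8. Discussion

For fixed-$\pi$ mixtures, a correctly specified model, a uniform design and consistency in integrated $L_1$ do not together guarantee consistency uniformly over the predictors. Shared weights couple distant regions. In our example a rough trend in one corner determines the weights, and those weights cannot fit the truth uniformly in another region, where it is smooth. Under the conditions of Corollary 7.3, the smoothness needed to prevent this depends on the number of predictors and not on $\nu$.

Several questions remain. We have not treated $\beta=p/2$, or the range $\beta\ge\nu$ when $\nu\le p/2$. The lower bound on the scales is used only for consistency, and we do not know whether it can be removed. The covariance parameters are fixed throughout, and a hyperprior on them would change the cost of following the trend. In particular, Theorem 6.1 does not decide whether the squared exponential prior with random bandwidth in Theorem 7.5 of PDT is sup-$L_1$ consistent under a uniform design. Finally, our example has a large $M$ and a small $\epsilon$, and we make no claim about the sample sizes at which the effect becomes visible.

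## Appendix A: Proof of Lemma 5.1

Let $\eta_n=n^{-\nu/(2s)}$, so that $n\eta_n^2=\eta_n^{-p/\nu}=n^{p/(2s)}$. Let $\mathcal B$ be the event that, for all $h\le K$,

$$\pi_h\ge(1-1/n)\pi_h^*,\qquad\sigma_h/\sigma_h^*\in[1,1+1/n],\qquad\|\mu_h-g_h\|_\infty\le\eta_n .$$

By P2, P3 and G2,

$$-\log\Pi(\mathcal B)\le\tfrac12\sum_h\|g_h\|_{\mathbb H}^2+CK^bn^{p/(2s)}.$$

On $\mathcal B$ we have $f\ge(1-1/n)^2\tilde f$, where $\tilde f=\sum_{h\le K}\pi_h^*\phi_{\sigma_h^*}(y-\mu_h)$. Moreover $\tilde f/f_n=1+O(\eta_n\log n)$ for $|y|\le Y_n$.

Eventually all $|y_i|\le Y_n$, and Jensen's inequality then gives

$$\log Z_n\ge\log\Pi(\mathcal B)-3+\sum_i\ell(x_i,y_i),\qquad\ell=1\{|y|\le Y_n\}\int\log(\tilde f/f_0)\,d\Pi(\cdot\mid\mathcal B).$$

The function $\ell$ is deterministic, and $|\ell|\lesssim\log n$ by condition 1.

On the set in condition 2, $e=\tilde f/f_0-1$ tends to zero uniformly. The integral of $e^2f_0$ over that set is at most

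$$\tilde\rho_n^2:=(1+1/\log n)\rho_n^2+C\eta_n^2\log^3n .$$

By condition 3, $\int_{|y|\le Y_n}ef_0\,dy\ge-1/n$ for $x\notin B_n$. Expanding $\log(1+e)$ gives

$$E_0\ell\ge-\{1+o(1)\}\tilde\rho_n^2/2-1/n-C|B_n|\log n,\qquad E_0\ell^2\lesssim\tilde\rho_n^2+|B_n|\log^2n .$$

By Bernstein's inequality, $\sum_i\ell(x_i,y_i)$ eventually differs from its mean by at most

$$C(nE_0\ell^2\log n)^{1/2}+C\log^2n\le nE_0\ell^2/\log n+C\log^2n .$$

Combining these bounds proves the lemma. $\square$

## Appendix B: Proof of Lemma 5.2

Let $F_\lambda$ be the distribution function of $r_\lambda$, so that $F_\lambda\{T_\lambda(v)\}=\Phi(v)$. Since $r_\lambda>0$, the implicit function theorem extends $T$ smoothly near each point of $\mathcal L\times\mathbb R$, with $\lambda$ varying in the affine space $\sum\alpha_j=1$.

Mills' inequality and (5.1) give

$$\min\{F_\lambda(y),1-F_\lambda(y)\}\lesssim r_\lambda(y)\lesssim e^{-y^2/C}.$$

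This implies $|T_\lambda(v)|\lesssim1+|v|$.

Every derivative of $F_\lambda(y)$ in $(\lambda,y)$ of positive order is bounded by $C(1+|y|)^Cr_\lambda(y)$. For a first derivative in the $\alpha_j$, this follows from Mills' inequality, because the increments of the $\alpha_j$ sum to zero. All other derivatives are sums of polynomials times $\phi_{\tau_j}(y-z_j)$. Likewise, every derivative of $\Phi$ of positive order is bounded by

$$C(1+|v|)^C\min\{\Phi(v),1-\Phi(v)\}\lesssim(1+|v|)^Cr_\lambda\{T_\lambda(v)\}.$$

Now differentiate $F_\lambda(T)=\Phi$ repeatedly. This expresses $r_\lambda(T)$ times a derivative of $T$ as a sum of terms, each a product of one of the derivatives just bounded and lower derivatives of $T$. The polynomial bounds follow by induction.

Divide $[-\log n,\log n]$ into $O(n^{\eta/2}\log n)$ intervals of length at most $n^{-\eta/2}$. By Carathéodory's theorem, the standard normal measure on each interval can be replaced by a positive measure on at most $k+1$ points with the same moments of orders $0,\dots,k$. Move the remaining normal mass to zero. On these intervals, the derivative of order $k+1$ of $v\mapsto\phi_{\sigma_*}\{y-T_\lambda(v)\}$ is $O(\log^Cn)$, uniformly in $y$ and $\lambda$. By Taylor's theorem the total error is

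$$O\big(n^{-\eta(k+1)/2}\log^Cn+e^{-(\log n)^2/2}\big).$$

Take $k$ large. $\square$

## Appendix C: Proof of Lemma 6.3

We first prove (6.3) for $G_\xi$, with some constant $1+2\kappa_0>1$. By convexity it suffices to treat separately the two measures of which $G_\xi$ is a mixture.

The measure $U$ occurs only where $u=1$. For $|y|\le3D/2$ and large $D$, we have $U*\phi_\tau(y)\ge c\phi(0)(N-0.6)$. This exceeds the bound (6.1) on $H_\xi*\phi_\tau$ by a fixed factor. For $|y|>3D/2$,

$$U*\phi_\tau(y)\ge\tfrac18\phi_\tau(|y|-D)\ge2c_+\phi_\tau(|y|-D)\ge2H_\xi*\phi_\tau(y).$$

For the measure $H_\xi+(1-c_+)U'$, write

$$\phi_\tau(y-u\mu)=\phi_\tau(y)\exp(\theta\mu-\theta'\mu^2),\qquad\theta=uy/\tau^2,\quad\theta'=u^2/(2\tau^2)\le1.$$

The integral of the exponential against $H_\xi$ is at most $e^{|\theta|D}$. Against $U'$, which has atoms at $\pm3D$, it is at least a positive multiple of $e^{|\theta|D}$, the multiple depending only on $D$. This proves the inequality for $G_\xi$.

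To discretize, mix $G_\xi$ with a small multiple of the uniform law on $[-D^4,D^4]$. The distribution functions become strictly increasing on this interval, so their quantiles are continuous in $\xi$. Take the quantiles at levels $(i-\frac12)/M$ and approximate them uniformly by polynomials. This yields measures $G^M_\xi$, supported in $[-D^4-1,D^4+1]$, that converge weakly to $G_\xi$, uniformly for $x\in[-1,2]^p$. The first assertion follows.

Each $G_\xi$ gives mass at least $1/8$ to both $[3D/2,\infty)$ and $(-\infty,-3D/2]$. So for large $M$, each $G^M_\xi$ gives mass at least $1/10$ to both $[D+1,\infty)$ and $(-\infty,-D-1]$. This proves (6.3) when $|\theta|$ exceeds a constant that does not depend on $M$. For bounded $\theta$, the functions $\exp(\theta\mu-\theta'\mu^2)$ are equicontinuous and bounded away from zero on the common support. There (6.3) follows from uniform weak convergence. $\square$

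## Appendix D: Proof of Lemma 7.2

Put $\kappa=\epsilon/100$. The number $\eta\le\kappa$ will be chosen last. The family $\{f_0(\cdot\mid x)\}$ is compact in $L_1$, so there is $R$ with $P_0(|y|>R\mid x)\le\kappa$ for all $x$. Include $1\{|y|>R\}$ in $\mathcal G$. If this function satisfies (7.2), we are done. Otherwise the average of $P_f(|y|>R\mid x)$ over $B$ is at most $2\kappa$.

If $\|\mu_h\|_{C^\gamma}\le L$, then on $B$ the curve $\mu_h$ is within $CLt^\gamma\le C\eta^\gamma$ of a polynomial $\tilde\mu_h$ of degree at most $\lfloor\gamma\rfloor$. For small $\eta$ this error is at most $\min(1,\kappa\underline\sigma)$. Call $h$ *regular* if, in addition, $|\tilde\mu_h|\le R+1$ on at least half of $B$.

An atom that satisfies the norm bound but is not regular puts probability at least $1/2$ outside $[-R,R]$ on half of $B$. Such atoms therefore have total weight at most $8\kappa$. By (7.1), the atoms that are not regular have total weight at most $9\kappa$.

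The multivariate Remez inequality (Brudnyi and Ganzburg, 1973) bounds a polynomial of given degree on a cube by a constant times its supremum on any subset of half the volume. Equivalence of norms on polynomials then gives $|\nabla\tilde\mu_h|\le R'/t$ on $B$ for regular $h$, where $R'$ depends only on $R$, $\gamma$ and $p$.

Divide $B$ into $k^p$ equal subcubes, with $k$ fixed so large that each regular $\mu_h$ oscillates by at most $3\kappa\underline\sigma$ on each subcube. Recall that $\|\phi_\sigma(\cdot-a)-\phi_\sigma\|_1\le|a|/\sigma$. On a subcube, $f(\cdot\mid x)$ therefore oscillates by at most $21\kappa$ in $L_1$. For small $\eta$, $f_0(\cdot\mid x)$ oscillates by at most $\kappa$. Let $\bar f$ and $\bar f_0$ be the averages over a subcube containing the point where the error exceeds $\epsilon$. Then $\|\bar f-\bar f_0\|_1\ge78\kappa$, and so

$$\int_{-R}^R(\bar f_0-\bar f)_+\ge38\kappa .$$

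Partition $[-R,R]$ into short equal intervals. All scales in $f$ and $f_0$ are at least $\underline\sigma$. The length can thus be fixed so that averaging over the intervals changes each of $\bar f$ and $\bar f_0$ by at most $\kappa$ in $L_1$. Some union $A$ of the intervals then satisfies $\int_A(\bar f_0-\bar f)\ge36\kappa$.

Include in $\mathcal G$ all functions $-1_{B'}(x)1_A(y)$, where $B'$ is one of the $k^p$ subcubes of $[0,1]^p$ and $A$ is a union of the intervals. Then (7.2) holds once $\eta\le36\kappa k^{-p}$. $\square$

## References

- BARRIENTOS, A. F., JARA, A. and QUINTANA, F. A. (2012). On the support of MacEachern's dependent Dirichlet processes and extensions. *Bayesian Analysis* **7** 277–310.
- BRUDNYI, YU. A. and GANZBURG, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya* **7** 345–356.
- CASTILLO, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics* **2** 1281–1299.
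- DE BLASI, P. and WALKER, S. G. (2016). Posterior asymptotics in the supremum $L_1$ norm for conditional density estimation. *Electronic Journal of Statistics* **10** 3219–3246.
- DE IORIO, M., MÜLLER, P., ROSNER, G. and MACEACHERN, S. (2004). An ANOVA model for dependent random measures. *Journal of the American Statistical Association* **99** 205–215.
- DIACONIS, P. and FREEDMAN, D. (1986). On the consistency of Bayes estimates. *The Annals of Statistics* **14** 1–26.
- GELFAND, A., KOTTAS, A. and MACEACHERN, S. (2005). Bayesian nonparametric spatial modeling with Dirichlet process mixing. *Journal of the American Statistical Association* **100** 1021–1035.
- GHOSAL, S. and VAN DER VAART, A. (2007). Posterior convergence rates of Dirichlet mixtures at smooth densities. *The Annals of Statistics* **35** 697–723.
- GINÉ, E. and NICKL, R. (2011). Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. *The Annals of Statistics* **39** 2883–2911.
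- HOFFMANN, M., ROUSSEAU, J. and SCHMIDT-HIEBER, J. (2015). On adaptive posterior concentration rates. *The Annals of Statistics* **43** 2259–2295.
- ITURRIAGA, A., SING LONG, C. A. and JARA, A. (2022). On dependent Dirichlet processes for general Polish spaces. arXiv:2205.05635.
- MACEACHERN, S. (1999). Dependent nonparametric processes. In *Proceedings of the Section on Bayesian Statistical Science* 50–55.
- MILLER, J. W. and HARRISON, M. T. (2013). A simple example of Dirichlet process mixture inconsistency for the number of components. arXiv:1301.2708.
- NORETS, A. (2010). Approximation of conditional densities by smooth mixtures of regressions. *The Annals of Statistics* **38** 1733–1766.
- NORETS, A. and PATI, D. (2017). Adaptive Bayesian estimation of conditional densities. *Econometric Theory* **33** 980–1012.
- NORETS, A. and PELENIS, J. (2014). Posterior consistency in conditional density estimation by covariate dependent mixtures. *Econometric Theory* **30** 606–646.
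- PATI, D., DUNSON, D. B. and TOKDAR, S. T. (2013). Posterior consistency in conditional distribution estimation. *Journal of Multivariate Analysis* **116** 456–472. Theorem numbers cited here refer to the earlier preprint of the same title.
- TANG, Y. and GHOSAL, S. (2007). Posterior consistency of Dirichlet mixtures for estimating a transition density. *Journal of Statistical Planning and Inference* **137** 1711–1726.
- VAN DER VAART, A. and VAN ZANTEN, J. (2008). Reproducing kernel Hilbert spaces of Gaussian priors. *IMS Collections* **3** 200–222.
- VAN DER VAART, A. and VAN ZANTEN, J. (2011). Information rates of nonparametric Gaussian process methods. *Journal of Machine Learning Research* **12** 2095–2119.
- WALKER, S. (2004). New approaches to Bayesian consistency. *The Annals of Statistics* **32** 2028–2043.
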